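# Airdrop Games below Metcalfe's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an airdrop game a designer gives away shares of a new system, and the recipients decide whether to pay the cost of contributing to it. Network effects create good and bad equilibria, and learning may need exponential time to pass from one to the other. We ask for which technologies the allocation of tokens can remove this obstacle, and find a threshold at the exponent 2 of Metcalfe's law.

We consider binary contributions, arbitrary positive costs, and any technology that is a nondecreasing concave function of a supermodular function with returns to scale at most $p$. For $p<2$, there is an airdrop that earns, after only $n$ steps of logit dynamics on $n\ge4$ players, a constant fraction of the long-run profit of the best airdrop, up to an additive loss of the largest individual cost. It does so from every initial state and for all noise levels at once. Its worst pure Nash equilibrium satisfies the analogous guarantee. The airdrop comes from a St. Petersburg-type lottery that needs only a suitable list of recipients and their costs.

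For $p=2$ no constant fraction is possible. The best constant is $(2-p)^{\Theta(1/(2-p))}$ as $p\to2$. For fixed $1<p<2$, the number of reward tiers needed in the worst case is $\Theta(\log\log n)$.

## 1 Introduction

Georganas, Kiayias and Penna (2025) model the launch of a blockchain as an *airdrop game*. Players receive tokens before they act, and a *technology function* turns their contributions into the value of those tokens. Their analysis, in which all players receive the same amount, exposes two obstacles.

- A launch can fail although a good equilibrium exists, because nobody gains from contributing to an empty system.
- Noisy best responses may select the good equilibrium in the long run, but the wait can be exponentially long.

The designer, who chooses both the recipients and the amounts, therefore faces the following question.

> *For which technologies can an airdrop deliver quickly, and without any coordination among the players, a value comparable to what the best airdrop sustains in the long run?*

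A symmetric example suggests an answer.

**Example 1 (Power laws).** There are $n$ players with unit costs, and $\ell$ contributors produce value $Kn^2(\ell/n)^p$, where $K\ge2$ and $1<p\le2$. If half of the supply is split equally, full participation is an equilibrium. For large $n$, so is zero participation.

Following Winter (2004), the designer can instead build a ladder, giving the $\ell$-th player just enough to contribute once the first $\ell-1$ do. For $p<2$ the ladder uses a fraction of about $1/(p(2-p)K)$ of the supply. For Metcalfe's law, $p=2$, it uses about $(\ln n)/(2K)$, which eventually exceeds the whole supply.

This calculation depends on symmetry and on flawless play. In a general technology a player's marginal value depends on *who* contributes, and it may be zero until the right partners are present. Under noise, a constant fraction of the ladder may be missing at any moment. We show that the threshold $p=2$ survives both difficulties.

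### 1.1 Our Contribution

Throughout, contributions are binary, costs are positive and may differ, and there are $n\ge4$ players.

**Fast launch below Metcalfe's law (Section 3).** We call a technology *sub-Metcalfe* if it is a nondecreasing concave function of a supermodular function whose marginal values sum to at most $p<2$ times its value (Definition 1). No symmetry is assumed. For each such technology we find an airdrop that, after $n$ steps of logit dynamics, achieves a constant fraction of the best stationary value of any airdrop, minus the largest individual cost (Theorem 1). By that time each player has revised once on average. The constant depends only on $p$. The same airdrop works for every noise level and initial state, and all of its pure Nash equilibria are nearly optimal in the same sense.

**A lottery that ignores the technology (Section 3.1).** Every recipient draws a heavy-tailed ticket $\xi_i$, and tokens are split in proportion to $\xi_i\sqrt{c_i}$, where $c_i$ is her cost. In expectation, this launches a constant fraction of the value of any set $T$ for which $(\sum_{i\in T}\sqrt{c_i})^2$ is at most a small constant times that value (Theorem 2). The lottery uses neither the technology, nor $p$, nor the noise level.

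**A matching bound for all airdrops (Section 3.2).** The same square-root condition bounds the value that any airdrop can sustain, up to a constant factor, the largest cost, and the value created by noise alone (Theorem 3). Unequal shares generally make logit dynamics irreversible, so the proof cannot use a Gibbs distribution.

**Tightness (Section 4).** Under Metcalfe's law there are games in which an equal airdrop succeeds in the long run, yet for any fixed target fraction and small enough constant noise, *every* airdrop needs exponential time. We also show that our constant has the right dependence on $p$ as $p\to2$, and that our $O(\log\log n)$ reward tiers are necessary (Theorem 4). In particular, equal airdrops admit no such guarantee for any $p>1$.

### 1.2 Related Work

**Airdrop games.** Georganas et al. (2025) show that equal airdrops give exact potential games. They characterize the stochastically stable states and bound convergence times for anonymous technologies with uniform costs. We keep their utilities and dynamics and let the shares differ.

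**Multi-agent contracts.** An unequal airdrop is a linear contract in the sense of Babaioff et al. (2012) and Dütting et al. (2023). We borrow the weights $\sqrt{c_i}$ and the accompanying Cauchy–Schwarz step from the latter.

The closest earlier guarantee is due to Dütting et al. (2025). For *submodular* rewards, they give a contract whose worst coarse correlated equilibrium is within a constant of the best one under any contract. They note that this is impossible for XOS rewards. For supermodular rewards they compare only best equilibria, and optimizing the best equilibrium is computationally hard (Deo-Campo Vuong et al., 2024). Feldman et al. (2026) bound the loss from equal pay for complement-free rewards.

Our class is incomparable with the submodular one, and it allows marginal values to grow by a factor polynomial in $n$. We know of no earlier constant-factor guarantee for worst equilibria under such complementarities. The approximate subadditivity that we derive in Lemma 1(b) was used as an assumption by Anshelevich and Sekar (2014).

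**Unique implementation.** Ladders of unequal rewards go back to Segal (2003) and Winter (2004). Bernstein and Winter (2012) treat heterogeneous pairwise externalities. Halac et al. (2021) and Morris et al. (2022) lower the cost of such schemes through private information. Our lottery is public once drawn, and its randomness serves to sample the technology.

**Logit dynamics.** The dynamics are due to Blume (1993). Their speed in coordination games is studied by Montanari and Saberi (2009) and Kreindler and Young (2013), and Arieli et al. (2020) bound the speed of noisy diffusion on arbitrary networks. In those works the payoffs are given. Here they are designed, subject to a fixed token supply.

## 2 Modeling Unequal Airdrops

### 2.1 Parameters and Dynamics

**Players and technology.** The set of players is $N=\{1,\dots,n\}$, with $n\ge4$. A state is the set $S\subseteq N$ of contributors, and its value is $V(S)$. Player $i$ pays $c_i>0$ to contribute. We write
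$$c_{\max}=\max_i c_i,\qquad w_i=\sqrt{c_i},\qquad w(S)=\sum_{i\in S}w_i .$$
For any set function $F$, let $\partial_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$.

**Airdrops and utilities.** An airdrop is a vector $\rho\ge0$ of shares with $\sum_i\rho_i\le1$. The utility of player $i$ is $\rho_iV(S)-c_i\mathbf 1[i\in S]$. A *coarse correlated equilibrium* (CCE) is a distribution over states against which no player gains by committing to a fixed action. Pure and mixed Nash equilibria are special cases.

**Logit dynamics.** Let $\beta\in[0,\infty)$ be the inverse noise and $\sigma(z)=1/(1+e^{-z})$. In each step a uniformly random player $i$ revises. She draws a *coin* uniformly from $[0,1]$, and contributes exactly when the coin is at most
$$\sigma_i(S)=\sigma\big(\beta(\rho_i\,\partial_iV(S)-c_i)\big).$$
The state after $t$ steps is $S_t$, and the unique stationary distribution is $\pi_{\rho,\beta}$.

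### 2.2 Objectives and Benchmarks

The designer's profit is $1-\sum_i\rho_i$ times the expected value. We omit fixed development costs. Our benchmarks are
$$\mathrm{OPT}_\beta=\sup_\rho\ \mathbb E_{S\sim\pi_{\rho,\beta}}V(S),\qquad \mathrm{OPT}_{\rm eq}=\sup_\rho\ \sup_{\mu\text{ a CCE of }\rho}\mathbb E_{S\sim\mu}V(S).$$
Each is an upper bound on the corresponding optimal profit.

The *guaranteed value* $\mathrm{val}(\rho)$ is the infimum of the following quantities:

- $\mathbb E V(S_t)$, over all $\beta$, all initial states and all $t\ge n$;
- $V(S)$, over all pure Nash equilibria $S$.

### 2.3 Sub-Metcalfe Technologies

**Definition 1.** A technology has *order* $p$ if $V(S)=g(U(S))$, where:

1. $U$ is monotone, $U(\emptyset)=0$, and $U$ is supermodular, that is, each $\partial_iU$ is monotone;
2. $\sum_{i\in S}\partial_iU(S)\le p\,U(S)$ for all $S$;
3. $g:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $g(0)=0$.

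It is *sub-Metcalfe* if it has order $p$ for some $p<2$.

Condition 1 expresses network effects, condition 2 bounds the returns to scale, and condition 3 allows saturation. Order $p$ implies every larger order. For sub-Metcalfe technologies we may therefore write $p=2-\varepsilon$ with $0<\varepsilon\le1/2$.

**Example 2.** Let $f$ be convex and increasing, with $f(0)=0$ and $xf'(x)\le pf(x)$. Then $U(S)=f(\sum_{i\in S}a_i)$ satisfies conditions 1 and 2 for all weights $a_i\ge0$. Both conditions are preserved by sums. Thus $g\big(\sum_k|S\cap C_k|^p\big)$ has order $p\ge1$ for arbitrary overlapping communities $C_k$.

The linear and concave technologies of Georganas et al. (2025) are sub-Metcalfe, as are their S-shaped technologies with exponent below 2. So are $\ell\ln(e+\ell)$, a form of the law proposed by Briscoe et al. (2006), and the power $\ell^{1.69}$ fitted to Bitcoin by Wheatley et al. (2019). Metcalfe's law $\ell^2$ has order 2.

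## 3 Fast launch below Metcalfe's law

Our main result is the following. All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $V$ have order $2-\varepsilon$, where $0<\varepsilon\le1/2$, and put $\kappa=\varepsilon^{C/\varepsilon}$. For all positive costs there is an airdrop $\rho^*$ with $\sum_i\rho^*_i\le1/2$ such that:*

1. *For every $\beta\ge0$, every initial state and every $t\ge n$,*
$$\mathbb E V(S_t)\ge\kappa\,\mathrm{OPT}_\beta-c_{\max}.$$
2. *Every pure Nash equilibrium has value at least $\kappa\,\mathrm{OPT}_{\rm eq}-c_{\max}$. If $g$ is the identity, the same holds in expectation for every CCE.*
3. *The ratios $\rho_i^*/\sqrt{c_i}$ take $O(\varepsilon^{-1}\log\log n)$ distinct values, which we call tiers.*

The designer keeps at least half of the supply, so her profit is at least half of these bounds.

The term $c_{\max}$ is negligible when the system is worth far more than one player's cost. It cannot be dropped. For $V(S)=|S\cap\{1,2\}|^{1.9}$ and costs $1.1$, some airdrop has a profitable equilibrium, but $\emptyset$ is an equilibrium of every airdrop.

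### 3.1 The lottery airdrop

**Definition 2.** Fix a nonempty set $T$ of recipients and a budget $B\in(0,1]$. Each $i\in T$ draws an independent ticket $\xi_i$ with
$$\Pr[\xi_i=2^k]=\frac{2^{-k}}{k(k+1)}\qquad(k\ge1),$$
and $\xi_i=1$ with the remaining probability. The *lottery airdrop* gives nothing to players outside $T$, and gives player $i\in T$ the share
$$\rho_i=B\cdot\frac{w_i\xi_i}{\sum_{l\in T}w_l\xi_l}.$$

Note that $\Pr[\xi_i=1]\ge1/2$ and $\mathbb E\xi_i\le2$. To obtain few tiers, define
$$k_0=0,\qquad k_1=1,\qquad k_{j+1}=\lceil(1+\varepsilon/2)k_j\rceil\quad(j\ge1).\tag{1}$$
Let $J$ be the least index with $2^{k_J}\ge n^2$, so that $J=O(\varepsilon^{-1}\log\log n)$. The *tiered lottery* resets to 1 every ticket outside $\{2^{k_1},\dots,2^{k_J}\}$ before computing the shares.

**Theorem 2.** *There is an absolute constant $\lambda\in(0,1]$ with the following property. If $V$ has order $2-\varepsilon$, where $0<\varepsilon\le1/2$, and*
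$$w(T)^2\le\lambda\,\varepsilon^{18}B\,V(T),$$
*then both the lottery and the tiered lottery satisfy $\mathbb E\,\mathrm{val}(\rho)\ge\lambda\varepsilon^3V(T)$. If $g$ is the identity, this remains true when the infimum defining $\mathrm{val}$ also ranges over the expected values of all CCEs.*

**Intuition.** The holders of large tickets form a small random sample of $T$. A sample of rate $x$ raises the *average* marginal value to about $x^{p-1}$ of its final level. For $p<2$ this is much more than $x$, which should be enough to attract a larger sample holding smaller tickets.

An average is not sufficient, because it could come from rare events. But the probability of a rare monotone event almost doubles when the sampling rate doubles. If such events produced most of the marginal value, the value would grow almost quadratically, contradicting $p<2$. Hence the players whom a sample rarely attracts are together worth little (Lemma 2), and the cascade can proceed without them.

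### 3.2 What any airdrop can sustain

Theorem 2 suggests measuring a game by
$$\Lambda(h)=\max\{V(T):\ T\subseteq N,\ w(T)^2\le h\,V(T)\}.$$
Let $Q_\beta$ contain each player $i$ independently with probability $\sigma(-\beta c_i)$. Then $V^0_\beta=\mathbb E V(Q_\beta)$ is the stationary value when nothing is airdropped.

**Theorem 3.** *Let $V$ have order $2-\varepsilon$, where $0<\varepsilon\le1/2$, and let $h\in(0,1]$. Put*
$$\Gamma=\Big(\frac{514}{\varepsilon^3h}\Big)^{2/\varepsilon}\Big(\Lambda(h)+\frac{36\,c_{\max}}h\Big).$$
*Then $\mathrm{OPT}_{\rm eq}\le\Gamma$, and $\mathrm{OPT}_\beta\le\max\{\Gamma,\ 15V^0_\beta/\varepsilon\}$ for every $\beta\ge0$.*

The airdrop of Theorem 1 is a good outcome of the tiered lottery on a set attaining $\Lambda(\lambda\varepsilon^{18}/2)$. For anonymous technologies this set can be found by sorting the players by cost and testing each prefix. We do not claim an efficient algorithm for finding it in general.

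## 4 Application to power-law technologies

Power laws show that Theorem 1 is tight in several respects. For $1<p\le2$, consider the game
$$V(S)=4n^2\,(|S|/n)^p,\qquad c_i=1.\tag{2}$$
This technology has order $p$. We say that an airdrop *stalls at $\delta$ with parameters $(\beta_0,t_0)$* if both of the following hold:

- it has a pure Nash equilibrium of value at most $\delta V(N)$;
- from $S_0=\emptyset$, we have $\mathbb E V(S_t)\le2\delta V(N)$ for all $\beta\ge\beta_0$ and $t\le t_0$.

**Theorem 4.** *In game (2), under the equal airdrop $\rho_i=1/(2n)$, the state $N$ is a pure Nash equilibrium and the stationary value is at least $V(N)/8$ for all $\beta\ge2$. Nevertheless, for fixed $p$ and $\delta\in(0,1)$ and all sufficiently large $n$:*

1. *If $p=2$, every airdrop stalls at $\delta$ with $\beta_0=O(1)$ and $t_0=2^{\Omega(n)}$.*
2. *The same holds if $p=2-\varepsilon$ with $0<\varepsilon<1/300$ and $\delta=(300\varepsilon)^{1/\varepsilon}$.*
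3. *For any $p\in(1,2]$ and fixed $r$, the same holds for every airdrop with at most $r$ distinct positive shares.*
4. *For any $p\in(1,2]$ there is $\lambda'>0$ such that every airdrop with at most $\lambda'\log\log n$ distinct positive shares stalls at $\delta$ with $\beta_0=\ln n+5$ and $t_0=2^{\sqrt n/4}$.*

*The constant $\lambda'$ and the implicit constants depend only on $p$, $\delta$ and, in part 3, $r$.*

Part 1 shows that both guarantees of Theorem 1 fail at order 2, for every $\kappa>0$. Part 2 shows that the best possible $\kappa$ is $\varepsilon^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$. Part 3 with $r=1$ covers equal airdrops to any set of recipients. Part 4 matches the number of tiers in Theorem 1 for fixed $p$.

## 5 Conclusions and future work

For sub-Metcalfe technologies, a suitably unequal airdrop overcomes both coordination failure and slow learning. The loss is a constant factor and one player's cost. At Metcalfe's law no such guarantee exists.

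Our constants are not optimized and are far from practical values. It would be useful to sharpen them for specific technologies, and to identify further classes in which the recipients can be chosen efficiently. We also leave open sums of separately saturating technologies, and non-binary contributions.

## References

E. Anshelevich and S. Sekar (2014). Approximate equilibrium and incentivizing social coordination. arXiv:1404.4718.

I. Arieli, Y. Babichenko, R. Peretz and H. P. Young (2020). The speed of innovation diffusion in social networks. *Econometrica* 88(2).

M. Babaioff, M. Feldman, N. Nisan and E. Winter (2012). Combinatorial agency. *Journal of Economic Theory* 147(3).

S. Bernstein and E. Winter (2012). Contracting with heterogeneous externalities. *American Economic Journal: Microeconomics* 4(2).

L. E. Blume (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior* 5(3).

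B. Briscoe, A. Odlyzko and B. Tilly (2006). Metcalfe's law is wrong. *IEEE Spectrum* 43(7).

R. Deo-Campo Vuong, S. Dughmi, N. Patel and A. Prasad (2024). On supermodular contracts and dense subgraphs. *SODA*. arXiv:2308.07473.

P. Dütting, T. Ezra, M. Feldman and T. Kesselheim (2023). Multi-agent contracts. *STOC*. arXiv:2211.05434.

P. Dütting, T. Ezra, M. Feldman and T. Kesselheim (2025). Black-box lifting and robustness theorems for multi-agent contracts. arXiv:2511.19358.

M. Feldman, Y. Gal-Tzur, T. Ponitka and M. Schlesinger (2026). Equal-pay contracts. arXiv:2601.15478.

S. Georganas, A. Kiayias and P. Penna (2025). Airdrop games. arXiv:2505.03428.

M. Halac, E. Lipnowski and D. Rappoport (2021). Rank uncertainty in organizations. *American Economic Review* 111(3).

G. E. Kreindler and H. P. Young (2013). Fast convergence in evolutionary equilibrium selection. *Games and Economic Behavior* 80.

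L. Lovász (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

A. Montanari and A. Saberi (2009). Convergence to equilibrium in local interaction games. *FOCS*.

S. Morris, D. Oyama and S. Takahashi (2022). On the joint design of information and transfers. Working paper.

I. Segal (2003). Coordination and discrimination in contracting with externalities: Divide and conquer? *Journal of Economic Theory* 113(2).

S. Wheatley, D. Sornette, T. Huber, M. Reppen and R. N. Gantner (2019). Are Bitcoin bubbles predictable? Combining a generalized Metcalfe's law and the LPPLS model. *Royal Society Open Science* 6. arXiv:1803.05663.

E. Winter (2004). Incentives and discrimination. *American Economic Review* 94(3).

# Appendix

## A Postponed Proofs

In Sections A.1–A.4, $V=g\circ U$ has order $p=2-\varepsilon$ with $0<\varepsilon\le1/2$, and all implicit constants are absolute. The *$x$-sample* $Y[x]$ contains each element of $Y$ independently with probability $x$.

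Since $g$ is concave with $g(0)=0$, it is subadditive and satisfies $g(xu)\ge x\,g(u)$ for $x\in[0,1]$. In particular,
$$V(A)\ge V(S)\,\frac{U(A)}{U(S)}\qquad\text{whenever }A\subseteq S\text{ and }U(S)>0.\tag{3}$$

### A.1 Properties of sub-Metcalfe technologies

**Lemma 1.**

(a) *If $D\subseteq S$, then $U(S)-U(S\setminus D)\le\sum_{i\in D}\partial_iU(S)$.*

(b) *For all sets $A,A'$, we have $\varepsilon\,U(A\cup A')\le U(A)+U(A')$. The same holds for $V$.*

(c) *$U(D_1\cup\dots\cup D_m)$ is at most $(m/\varepsilon)\sum_jU(D_j)$, and also at most $8\varepsilon^{-3}\sum_jj^2\,U(D_j)$.*

(d) *Let $f(x)=\mathbb E U(Y[x])$. Then $f'(x)=\sum_{i\in Y}\mathbb E\,\partial_iU(Y[x])$, and $f(x)/x^p$ is nonincreasing on $(0,1]$.*

(e) *Let $R\subseteq N$ be a random set whose law is invariant under permutations, and which contains any given pair with probability at least $q$. Then $\mathbb E V(R\cap S)\ge q\,V(S)$ for every $S$.*

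(f) *$\sum_{i\in S}\partial_iV(S)\le2V(S)$ for every $S$.*

*Proof.* (a) Remove the elements of $D$ one at a time and use supermodularity.

(b, c) By monotonicity we may assume that the sets are disjoint. If $D_1,\dots,D_m$ partition $S$, summing (a) over the parts gives
$$(m-p)\,U(S)\le\sum_jU(S\setminus D_j).$$
For $m=2$ this is (b) for $U$. It follows that
$$\varepsilon V(A\cup A')\le g\big(\varepsilon U(A\cup A')\big)\le V(A)+V(A').$$
For $m\ge3$, induction and $m-p\ge m-2$ give $U(S)\le\frac{m-1}{\varepsilon}\sum_jU(D_j)$. This proves the first bound in (c).

For the second, put $M=\lceil1/\varepsilon\rceil\in[2,2/\varepsilon]$. For $r\ge0$, let $E_r$ be the union of the sets $D_j$ with $M^r\le j<M^{r+1}$. Split off $E_0,E_1,\dots$ in turn using (b), and apply the first bound to each:
$$U(S)\le\sum_{r\ge0}M^{r+1}U(E_r)\le\sum_{r\ge0}M^{2r+3}\sum_{M^r\le j<M^{r+1}}U(D_j)\le M^3\sum_jj^2\,U(D_j).$$

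(d) The formula for $f'$ follows by differentiating the multilinear extension of $U$. As $\partial_iU(Y[x])$ is independent of whether $i\in Y[x]$,
$$xf'(x)=\mathbb E\sum_{i\in Y[x]}\partial_iU(Y[x])\le p\,f(x).$$

(e) The cases $|S|\le1$ and $U(S)=0$ are immediate. Otherwise let $s=|S|$, and let $u_r$ be the mean of $U$ over the $r$-subsets of $S$. Averaging condition 2 gives $r(u_r-u_{r-1})\le2u_r$. By downward induction, $u_r\ge\frac{r(r-1)}{s(s-1)}U(S)$.

Given its size $r$, the set $R\cap S$ is uniform. The expectation of $\frac{r(r-1)}{s(s-1)}$ is the probability that $R$ contains a given pair. Hence $\mathbb E U(R\cap S)\ge qU(S)$, and (3) gives the claim.

(f) If $U(S)=0$, both sides vanish. Otherwise (3) gives $\partial_iV(S)\le V(S)\,\partial_iU(S)/U(S)$ for $i\in S$. Sum over $i$. ∎

The next lemma is the key step. It says that players whom a sample rarely attracts have little value.

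**Lemma 2.** *Let $x\in(0,1]$ and $\theta>0$. Suppose that $\Pr[\partial_iU(Y[x])\ge\theta w_i]\le\varepsilon/2$ for every $i\in Y$. Then*
$$U(Y)\le6\,\varepsilon^{-1}x^{\varepsilon-1}\,\theta\,w(Y).$$

*Proof.* Fix $i\in Y$, $y\le x$ and $z\ge\theta w_i$. By monotonicity of $\partial_iU$, the probability $P=\Pr[\partial_iU(Y[y/2])>z]$ is at most $\varepsilon/2$. A $y$-sample can be coupled to contain two independent $(y/2)$-samples, so
$$\Pr[\partial_iU(Y[y])>z]\ge2P-P^2\ge(2-\varepsilon/2)P.$$
Integrating over $z\ge\theta w_i$ gives
$$\mathbb E\,\partial_iU(Y[y/2])\le\theta w_i+\frac{\mathbb E\,\partial_iU(Y[y])}{2-\varepsilon/2}.$$
Sum over $i\in Y$ and integrate over $y\in[0,x]$. With $f$ as in Lemma 1(d), this yields
$$2f(x/2)\le x\,\theta\,w(Y)+\frac{f(x)}{2-\varepsilon/2}.$$
Lemma 1(d) also gives $2f(x/2)\ge2^{\varepsilon-1}f(x)$. Moreover,
$$2^{\varepsilon-1}-\frac1{2-\varepsilon/2}\ge\frac{(1+\varepsilon\ln2)-(1+\varepsilon/3)}2\ge\frac\varepsilon6.$$
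Therefore $f(x)\le6x\theta w(Y)/\varepsilon$. Finally, $U(Y)=f(1)\le x^{-p}f(x)$. ∎

### A.2 Proof of Theorem 2

The hypothesis implies $V(T)>0$, and hence $U(T)>0$. From (1) we have $k_j\ge j$ and
$$k_j-k_{j-1}\le1+\varepsilon k_j/2\qquad(j\ge1).\tag{4}$$
Set
$$\tau=\frac{\varepsilon}{1000},\qquad\gamma=\frac{\tau^2\varepsilon}{4096},\qquad\theta=\lambda_1\varepsilon^{15}\frac{U(T)}{w(T)},\qquad\theta_j=2^{-k_j}\theta,$$
where the absolute constant $\lambda_1>0$ is chosen in Step 3.

**Step 1: windows and roles.** Fix $t\ge n$. The pairs (revising player, coin) at steps $t,t-1,\dots,1$ are independent and identically distributed. Extend this sequence with dummy steps $0,-1,\dots$. Assign to the steps, in this order, the points of an independent Poisson process of rate $n$ on $(0,\infty)$, and call these points *ages*. The ages of the revisions of different players then form independent Poisson processes of rate 1, with independent coins.

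Starting from age 0, cut consecutive *windows* $0,1,\dots,J$ of lengths $\tau_j=\tau/(2(j+1)^2)$. Their total length is at most $\tau$. In the order of play, window $J$ comes first and window 0 last.

Player $i\in T$ has *role* $j\in\{0,\dots,J\}$ if all of the following hold:

- her ticket is $\xi_i=2^{k_j}$;
- she revises exactly once in window $j$, with a coin at most $1/2$;
- if $j\ge1$, she does not revise in window $j-1$.

A player has at most one role, and roles are independent across players. Let $q_j$ be the probability of role $j$. Using $e^{-\tau}\ge1/2$, and $j+1\le k_j+1\le2k_j$ for $j\ge1$, we get
$$q_0\ge\frac\tau{16},\qquad q_j\ge\frac{\tau\,2^{-k_j}}{64\,k_j^4}\quad(j\ge1),\qquad\sum_{j\ge1}q_j\le\tau.\tag{5}$$

**Step 2: the cascade.** Put $Y_{J+1}=T$ and $X_{J+1}=\emptyset$. For $j=J,\dots,0$, define
$$Y_j=\{i\in Y_{j+1}\setminus X_{j+1}:\ \partial_iU(X_{j+1})\ge\theta_jw_i\},\qquad X_j=\{i\in Y_j:\ i\text{ has role }j\}.$$
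Let $\mathcal F_j$ record which players have each of the roles $j+1,\dots,J$. It determines $Y_j$, and no member of $Y_j$ has one of those roles. Consequently, given $\mathcal F_j$, the set $X_j$ is a sample of $Y_j$ of rate $q_j/(1-\sum_{l>j}q_l)\ge q_j$.

**Step 3: the cascade retains a constant fraction of the value.** For $1\le j\le J$, put $K_j=\lceil8j/\varepsilon\rceil\le9k_j/\varepsilon$ and $x_j=q_j/K_j$. Given $\mathcal F_j$, define
$$D_j=\big\{i\in Y_j:\ \Pr[\partial_iU(Y_j[x_j])\ge\theta_{j-1}w_i]\le\varepsilon/2\big\},$$
where the probability refers to a fresh sample.

A sample of $D_j$ is contained in a sample of $Y_j$ of the same rate, so Lemma 2 applies to $D_j$. By (5), $1/x_j=O(\varepsilon^{-2}k_j^52^{k_j})$. Together with (4), this gives
$$U(D_j)\le6\varepsilon^{-1}x_j^{\varepsilon-1}\theta_{j-1}w(T)=O\big(\varepsilon^{-3}k_j^5\,2^{-\varepsilon k_j/2}\big)\,\theta\,w(T).$$

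Let $D_{J+1}=T\setminus Y_J$. Its members satisfy $U(\{i\})<\theta_Jw_i$. By the first bound of Lemma 1(c) and the choice of $J$,
$$U(D_{J+1})\le(n/\varepsilon)\,\theta_Jw(T)\le\varepsilon^{-1}2^{-k_J/2}\,\theta\,w(T).$$

Put $D=D_1\cup\dots\cup D_{J+1}$. Since $\sum_{k\ge1}k^72^{-\varepsilon k/2}=O(\varepsilon^{-8})$, the second bound of Lemma 1(c) gives $U(D)=O(\varepsilon^{-14})\,\theta\,w(T)$ in every outcome. We fix $\lambda_1$ small enough that
$$U(D)\le\varepsilon\,U(T)/4.\tag{6}$$

Next consider $L=T\setminus(Y_0\cup D)$. If $i\in L$, then for some $1\le j\le J$ she belongs to $Y_j\setminus D_j$ but not to $Y_{j-1}$. So either she has role $j$, or $\partial_iU(X_j)<\theta_{j-1}w_i$. Given $\mathcal F_j$, the set $X_j$ can be coupled to contain $K_j$ independent $x_j$-samples of $Y_j$. For $i\in Y_j\setminus D_j$, the second event therefore has conditional probability at most $(1-\varepsilon/2)^{K_j}\le e^{-4j}$. Hence
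$$\Pr[i\in L]\le\tau+\sum_{j\ge1}e^{-4j}\le\frac14.$$
By Lemma 1(a),
$$\mathbb E U(Y_0\cup D)\ge U(T)-\frac14\sum_{i\in T}\partial_iU(T)\ge\frac{U(T)}2.$$
Lemma 1(b) and (6) now give $\mathbb E U(Y_0)\ge\varepsilon U(T)/4$. By Lemma 1(d) and (5),
$$\mathbb E U(X_0)\ge q_0^2\,\mathbb E U(Y_0)\ge4\gamma\,U(T).$$

**Step 4: incentives.** Let $\mathcal G$ be the event that the windows contain at most $n$ steps and that $\sum_{i\in T}w_i\xi_i\le2w(T)/\gamma$. The first condition fails with probability at most $(n\tau)^n/n!\le(e\tau)^4\le\gamma$. The second fails with probability at most $\gamma$, by Markov's inequality. Thus
$$Z=\mathbf 1_{\mathcal G}\,\frac{U(X_0)}{U(T)}\in[0,1]\qquad\text{satisfies}\qquad\mathbb EZ\ge2\gamma.\tag{7}$$
On $\mathcal G$, in either version of the lottery, each $i\in X_j$ has share $\rho_i\ge B\gamma\,w_i2^{k_j}/(2w(T))$.

Let $i\in X_j$, and let $S\supseteq X_{j+1}$ be a state with $V(S)\le V(T)/2$. Put $u=U(S\setminus\{i\})$ and $d=\partial_iU(X_{j+1})$. Then $\theta_jw_i\le d\le\min\{U(T),\partial_iU(S)\}$. By concavity,
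$$\partial_iV(S)\ge g(u+d)-g(u)\ge\frac d{U(T)}\big(g(u+U(T))-g(u)\big)\ge\frac{d\,V(T)}{2U(T)}.$$
Therefore, on $\mathcal G$,
$$\rho_i\,\partial_iV(S)\ge c_i\cdot\frac{B\gamma\lambda_1\varepsilon^{15}\,V(T)}{4\,w(T)^2}\ge2c_i.\tag{8}$$
The last inequality holds if $\lambda$ is small enough, because $\gamma=\Theta(\varepsilon^3)$. If $g$ is the identity, then $\partial_iV(S)\ge d$ directly, and (8) holds without the restriction $V(S)\le V(T)/2$.

**Step 5: conclusion.** Condition on the tickets $\xi$, and put $z(\xi)=\mathbb E[Z\mid\xi]$. This number does not depend on $\beta$, $t$ or the initial state. By (7), it suffices to prove
$$\mathrm{val}(\rho)\ge z(\xi)\,V(T)/32.$$

*Logit dynamics.* Let $H$ be the event that $V(S_s)>V(T)/2$ for some $s\in[t-n,t]$. Condition on the history of the chain up to the first such $s$. The set $R$ of players who do not revise in steps $s+1,\dots,t$ has a permutation-invariant law. It contains a given pair with probability at least $(1-2/n)^n\ge1/16$. Since $S_t\supseteq S_s\cap R$, Lemma 1(e) gives
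$$\mathbb E[V(S_t)\mathbf 1_H]\ge\Pr[H]\,V(T)/32\ge\mathbb E[Z\mathbf 1_H]\,V(T)/32.$$

On $\mathcal G\setminus H$, we claim that $X_{j+1}$ is contained in the state throughout window $j$, for $j=J,\dots,0$. This is trivial for $j=J$. If it holds for $j$, then (8) applies when a player $i\in X_j$ revises in window $j$. Her coin is at most $1/2$, so she contributes. By the definition of her role, she does not revise again before the end of window $j-1$, or up to time $t$ if $j=0$. This proves the claim and shows that $X_0\subseteq S_t$.

By (3), $V(S_t)\ge Z\,V(T)$ on the complement of $H$. Adding the two contributions gives $\mathbb E V(S_t)\ge z(\xi)V(T)/32$.

*Pure Nash equilibria.* Let $S$ be an equilibrium. If $V(S)>V(T)/2$, there is nothing to prove. Otherwise fix any outcome in $\mathcal G$ with tickets $\xi$. By (8), $X_{j+1}\subseteq S$ implies $X_j\subseteq S$. So $X_0\subseteq S$ and $V(S)\ge Z\,V(T)$. Now average over outcomes.

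*CCEs, when $g$ is the identity.* Again fix an outcome in $\mathcal G$. Suppose that $X_{j+1}\subseteq S$ almost surely under the CCE. By (8), a player $i\in X_j$ gains at least $c_i\Pr[i\notin S]$ by always contributing. So $X_j\subseteq S$ almost surely, and we conclude as before. ∎

### A.3 Proof of Theorem 3

We first bound the value of large sets by that of small ones.

**Lemma 3.** *Let $m\ge6\sqrt{c_{\max}}$ and $U_m=\max\{U(S):w(S)\le m\}$. Then every set $T$ satisfies*
$$U(T)\le U_m\big(1+4(w(T)/m)^p\big).$$

*Proof.* We may assume $w(T)>m$. Put $d=2\sqrt{c_{\max}}$, and let $S$ have weight $s=w(S)>m$. By condition 2, some $i\in S$ satisfies $U(S\setminus\{i\})\ge(1-pw_i/s)\,U(S)$. With $x=w_i/(s-d)\in(0,1)$, we have
$$(1-x)^p\le\frac1{1+px}=1-\frac{pw_i}{s-d+pw_i}\le1-\frac{pw_i}s.$$
Thus removing $i$ does not decrease $U(S)/(w(S)-d)^p$.

Start from $T$ and repeat until $w(S)\le m$. At that point $w(S)-d\ge m-3\sqrt{c_{\max}}\ge m/2$. Hence $U(T)\le U_m(2w(T)/m)^p$. ∎

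Fix an airdrop $\rho$. Let $S$ be drawn from a CCE or from $\pi_{\rho,\beta}$, and put $v=\mathbb E V(S)$ and $\eta=\varepsilon/4$. We construct a random set $I\subseteq S$ and numbers $\mu_i\ge0$ such that the probabilities $P_i=\Pr[i\in I]$ satisfy
$$\sum_i\mu_i\le2v,\qquad\rho_i\mu_i\ge\frac\eta2\,c_i\,P_i^{1+\eta}.\tag{9}$$

**Step 1: CCEs.** Take $I=S$ and $\mu_i=\mathbb E[\mathbf 1[i\in S]\,\partial_iV(S)]$. Lemma 1(f) gives the first inequality in (9). Since never contributing is not profitable, $\rho_i\mu_i\ge c_iP_i$, which gives the second.

**Step 2: logit dynamics.** Run the stationary chain over all integer times, and let $S$ be its state at time 0. Put $\nu_i=\min\{1,e\,\sigma(-\beta c_i)\}$. Let $Q$ be the set of players whose latest coin is at most $\nu_i$, and put $I=S\setminus Q$.

Players belong to $Q$ independently, so a $(1/e)$-sample of $Q$ is stochastically dominated by $Q_\beta$. Lemma 1(e) gives $\mathbb E V(Q)\le e^2V^0_\beta$. By Lemma 1(b),
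$$\varepsilon v\le e^2V^0_\beta+\mathbb E V(I).\tag{10}$$

Take $\mu_i=\mathbb E[\sigma_i(S)\,\partial_iV(S)]$. The expected change of $V$ in one step is
$$\frac1n\sum_i\mathbb E\big[(\sigma_i(S)-\mathbf 1[i\in S])\,\partial_iV(S)\big].$$
It vanishes by stationarity, so Lemma 1(f) gives $\sum_i\mu_i\le2v$.

The event that the latest revision of $i$ occurs at a given step is independent of the state before that step. This state therefore has law $\pi_{\rho,\beta}$, and $P_i=\mathbb E(\sigma_i(S)-\nu_i)^+$.

Consider a state in which $s=\sigma_i(S)>\nu_i$. This requires $\beta>0$. Write $b=\beta c_i$ and $z=\beta\rho_i\,\partial_iV(S)$, so that $s=\sigma(z-b)$. Since $s\le e^z\sigma(-b)$, we have $z>1$. Either $z\ge b/2$, or $s\le e^{-b/2}$ and hence $b\le2\ln(1/s)$. In both cases,
$$\frac{\rho_i\,\partial_iV(S)}{c_i}=\frac zb\ge\frac1{2\ln(e/s)}\ge\frac\eta2\,s^\eta.$$
Thus in every state
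$$\rho_i\,\sigma_i(S)\,\partial_iV(S)\ge\frac\eta2\,c_i\big((\sigma_i(S)-\nu_i)^+\big)^{1+\eta}.$$
Jensen's inequality completes the proof of (9).

**Step 3: bounding the value of $I$.** Put $a=(1+\eta)/2$. By (9) and Cauchy–Schwarz,
$$\sum_iw_iP_i^a\le\sqrt{8/\varepsilon}\ \sum_i\sqrt{\rho_i\mu_i}\le4\sqrt{v/\varepsilon}.$$
So the level sets $T_y=\{i:P_i>y\}$ satisfy $w(T_y)\le4y^{-a}\sqrt{v/\varepsilon}$.

We use the extension of Lovász (1983). Number the players by decreasing $P_i$. Supermodularity gives $U(I)\le\sum_{i\in I}\partial_iU(\{1,\dots,i\})$. Taking expectations,
$$\mathbb E U(I)\le\sum_iP_i\,\partial_iU(\{1,\dots,i\})=\int_0^1U(T_y)\,dy.$$

Put $M=\Lambda(h)+36c_{\max}/h$ and $m=\sqrt{hM}\ge6\sqrt{c_{\max}}$. Then $g(U_m)\le M$. Indeed, a set $A$ with $w(A)\le m$ and $V(A)>M$ would satisfy $w(A)^2\le hV(A)$ and $V(A)>\Lambda(h)$, which is impossible.

If $v\le M$ we are done, so assume $v>M$. Since $ap\le1-\varepsilon/4$, we have $\int_0^1y^{-ap}dy\le4/\varepsilon$. Lemma 3 gives
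$$\mathbb E U(I)\le U_m\Big(1+\frac{16}\varepsilon\Big(\frac{16v}{\varepsilon hM}\Big)^{p/2}\Big)\le\frac{257}{\varepsilon^2h}\Big(\frac vM\Big)^{p/2}U_m.$$
By Jensen's inequality, and because $g(xu)\le x\,g(u)$ for $x\ge1$,
$$\mathbb E V(I)\le\frac{257}{\varepsilon^2h}\Big(\frac vM\Big)^{p/2}M.$$

For a CCE, $\mathbb E V(I)=v\ge\varepsilon v/2$. For logit dynamics, (10) gives $\mathbb E V(I)\ge\varepsilon v/2$ unless $v\le15V^0_\beta/\varepsilon$. Whenever $\mathbb E V(I)\ge\varepsilon v/2$, we obtain $(v/M)^{\varepsilon/2}\le514/(\varepsilon^3h)$, that is, $v\le\Gamma$. ∎

### A.4 Proof of Theorem 1

Let $h=\lambda\varepsilon^{18}/2$, and let $T$ attain $\Lambda(h)$. If $T=\emptyset$, take $\rho^*=0$. Otherwise apply Theorem 2 to the tiered lottery with $B=1/2$, and let $\rho^*$ be an outcome whose guaranteed value is at least the mean. When $g$ is the identity, we use the version of $\mathrm{val}$ that includes CCEs. In all cases part 3 holds, and
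$$\mathrm{val}(\rho^*)\ge\lambda\varepsilon^3\Lambda(h).$$
Since $\varepsilon\le1/2$, the quantity $\Gamma$ of Theorem 3 satisfies
$$\Gamma\le\varepsilon^{-O(1/\varepsilon)}\big(\mathrm{val}(\rho^*)+c_{\max}\big).$$
This proves part 2.

For part 1, let $R$ be the set of players who revise in the first $t\ge n$ steps. It contains a given pair with probability at least $1-2/e\ge1/4$. Given the sequence of revising players, the latest coins of the members of $R$ are independent and uniform. Moreover, $\sigma_i(S)\ge\sigma(-\beta c_i)$ in every state. So we can couple the chain with a copy of $Q_\beta$, independent of $R$, such that $S_t\supseteq R\cap Q_\beta$.

Lemma 1(e) gives $\mathbb E V(S_t)\ge V^0_\beta/4$. We also have $\mathbb E V(S_t)\ge\mathrm{val}(\rho^*)$. By Theorem 3,
$$\mathrm{OPT}_\beta\le\varepsilon^{-O(1/\varepsilon)}\big(\mathbb E V(S_t)+c_{\max}\big).\qquad∎$$

### A.5 Proof of Theorem 4

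**The equal airdrop.** By convexity $\partial_iV(N)\ge V(N)/n=4n$, so $N$ is an equilibrium. The game has the exact potential $\phi(S)=V(S)/(2n)-|S|$ (Georganas et al., 2025, Theorem 1). Its stationary distribution is therefore proportional to $e^{\beta\phi}$ (Blume, 1993).

We have $\phi(N)=n$, and $\phi(S)\le n/2$ whenever $|S|\le n/2$. For $\beta\ge2$, these states have total probability at most $2^ne^{-n}\le1/2$. Every other state has value at least $V(N)/4$.

**Barriers.** Fix any airdrop. For $y\in(0,1]$, let
$$A(y)=\Big\{i:\ \rho_i>\frac1{32\,n\,y^{p-1}}\Big\}.$$
Call $y$ a *barrier* if $|A(y)|\le yn/2$.

*Claim.* If $y\in[1/n,\delta]$ is a barrier and $2^{-yn/4}\le\delta$, then the airdrop stalls at $\delta$ with $\beta_0=2\ln(4e/y)$ and $t_0=2^{yn/4}$.

To prove the claim, note that $|S|\le yn$ implies $\partial_iV(S)\le8n(2y)^{p-1}\le16ny^{p-1}$. In such a state, every $i\notin A(y)$ has $\rho_i\,\partial_iV(S)-c_i\le-1/2$.

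Start from $\emptyset$ and repeatedly add a player who strictly gains by contributing. This process stays inside $A(y)$, and by supermodularity it ends in an equilibrium. The value of that equilibrium is at most $\delta V(N)$.

Now run logit dynamics from $\emptyset$. At the first time that $|S_s|>yn$, more than $yn/2$ players outside $A(y)$ contribute. The latest coin of each of them is at most $e^{-\beta/2}$. At a fixed time, the number of players whose latest coin is this small is dominated by $\mathrm{Bin}(n,e^{-\beta/2})$. For $\beta\ge\beta_0$, it reaches $k=\lceil yn/2\rceil$ with probability at most $(e\,n\,e^{-\beta/2}/k)^k\le2^{-yn/2}$. A union bound over times gives
$$\mathbb E V(S_t)\le\big(y^p+t\,2^{-yn/2}\big)V(N)\le2\delta V(N)\qquad(t\le t_0).$$
This proves the claim.

**Parts 1 and 2.** Suppose that the interval $[y',y'']$ contains no barrier. We have $\sum_i\rho_i=\int_0^\infty|\{i:\rho_i>s\}|\,ds$. Substituting $s=1/(32ny^{p-1})$ gives
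$$1\ge\frac{p-1}{64}\int_{y'}^{y''}y^{1-p}\,dy.$$
For $p=2$ this fails on $[e^{-65}\delta,\ \delta]$. For $p=2-\varepsilon$ it fails on $[(150\varepsilon)^{1/\varepsilon},\ (300\varepsilon)^{1/\varepsilon}]$. In both cases there is a barrier $y\le\delta$ bounded below independently of $n$ and of the airdrop, so the claim applies.

**Parts 3 and 4.** Suppose that there are at most $r$ distinct positive shares. Put $y_0=\delta$ and $y_{j+1}=(y_j/64)^{1/(p-1)}$. The nested sets $A(y_0),\dots,A(y_{r+1})$ take at most $r+1$ values. So $A(y_j)=A(y_{j+1})$ for some $j\le r$. Since the shares sum to at most 1,
$$|A(y_j)|=|A(y_{j+1})|\le32\,n\,y_{j+1}^{p-1}=y_jn/2.$$
Thus there is a barrier in $[y_r,\delta]$. For fixed $r$, the claim gives part 3.

The recursion also gives $\ln(1/y_r)\le C_1^{\,r+1}$ for a constant $C_1=C_1(p,\delta)$. Hence $y_r\ge n^{-1/2}$ when $r\le\lambda'\log\log n$, with $\lambda'$ small enough and $n$ large. As $2\ln(4e\sqrt n)\le\ln n+5$, the claim gives part 4. ∎
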